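\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cS{\mathcal S}
\def\cV{\mathcal V}
\def\cX{\mathcal X}
\def\one{\mathbf 1}
\def\bar{\overline}
\DeclareMathOperator{\conv}{conv}

\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\raf}[1]{(\ref{#1})}
\newcommand{\proof}{\noindent {\bf Proof}.~~}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{Conditional Hardness of Generating Vertices of $0/1$-Polyhedra: $0/1$ Slacks, Known Extreme Directions, and Tight Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boros, Elbassioni, Gurvich and Tiwary proved that the vertices of a $0/1$-polyhedron cannot be generated in output polynomial time unless P$=$NP. We strengthen this theorem in three ways. First, under the same assumption, it holds for polyhedra $\{z\ge 0:Az=b\}$ whose vertices \emph{and} extreme directions are all $0/1$-vectors, so that every slack is $0$ or $1$. Second, under the Exponential Time Hypothesis, for polyhedra $\{z:Az\le b\}$ with $0/1$ vertices and $0/1$ extreme directions, the completeness of a list of vertices cannot be checked in time $N^{o(\log N/\log\log N)}$, where $N$ is the input length, even if the input lists all extreme directions. Third, under the Strong Exponential Time Hypothesis, this check cannot be done for $0/1$-polyhedra in $\RR^n$ in time $(2-\epsilon)^nN^{O(1)}$, nor in time $O(N^{k-\epsilon})$ for lists of any fixed length $k\ge2$. Simple algorithms achieve $2^nN^{O(1)}$ and $N^{k+O(1)}$.

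{\bf Keywords:}
$0/1$-polyhedron, vertex, extreme direction, slack, enumeration problem, exponential time hypothesis.
\end{abstract}

\section{Introduction}
Let $P=\{z\in\RR^n:Az\le b\}$ be a non-empty rational polyhedron that contains no line. Its \emph{directions} are the vectors of the cone $\{d:Ad\le0\}$, and its \emph{extreme directions} are the extreme rays of this cone, each represented by one vector. We write $\cV(P)$ for the set of vertices of $P$ and $\cD(P)$ for the set of extreme directions. Then $P$ is the sum of the convex hull of $\cV(P)$ and the cone generated by $\cD(P)$, and any representation of $P$ as such a sum must use all vertices and, up to scaling, all extreme directions (see e.g.\ \cite{S86}).

We distinguish three increasingly strong integrality properties.
\begin{itemize}
\item $P$ is a \emph{$0/1$-polyhedron} if $\cV(P)\subseteq\{0,1\}^n$.
\item $P$ has \emph{$0/1$ generators} if, in addition, each extreme direction is represented by a $0/1$-vector.
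\item $P$ has \emph{$0/1$ slacks} if it has $0/1$ generators and is given in standard form $\{z\ge0:Az=b\}$.
\end{itemize}
In the last case every inequality has slack $0$ or $1$ on every vertex and every extreme direction. A familiar example is the polyhedron of unit $s$-$t$-flows in a digraph, whose vertices are the $s$-$t$-paths and whose extreme directions are the cycles.

\medskip

Since $\cV(P)$ may be exponentially large, a generation algorithm is measured against the combined length of its input and output. It is \emph{output polynomial} if its running time is polynomial in this length. Lower bounds are obtained from the following decision problem, whose input length we denote by $N$.

\begin{description}
\item[VE-$0/1$:] The input is a linear system defining a $0/1$-polyhedron $P\subseteq\RR^n$, and a list $\cX$ of some of its vertices. Does the list contain all of them?
\end{description}

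A generation algorithm with a known time bound solves this problem: run it for as long as it would need if the list were complete, and compare its output, if it halts, with $\cX$. Our reductions produce polyhedra of the stated class whatever the answer is. Hence our lower bounds also apply to algorithms that are only required to work on that class.

\medskip

For bounded $0/1$-polyhedra, Bussieck and L\"ubbecke \cite{BL98} generate the vertices with polynomial delay; faster algorithms appear in \cite{MM24,FHMMM26}. Efficient generation is also possible for simple polytopes \cite{AF92}, for network polyhedra \cite{P94}, and for the covering polyhedra of totally unimodular $0/1$-matrices \cite{EM17}. For general polyhedra, Khachiyan, Boros, Borys, Elbassioni and Gurvich \cite{KBBEG08} ruled out output polynomial vertex generation unless P$=$NP. Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT08} extended this to $0/1$-polyhedra, by proving that VE-$0/1$ is coNP-hard for polyhedra of negative-weight circulations. The journal version \cite{BEGT11} adds hardness results for recognizing $0/1$ and half-integral polyhedra.

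The construction of \cite{BEGT08} leaves three questions. Its integrality stops at the vertices: a negative and a positive cycle that share a path give an extreme direction with different non-zero entries. Would $0/1$ directions make the problem tractable, as they are for flows? Next, its instances have so many extreme directions that $\cV(P)\cup\cD(P)$ can be generated in incremental polynomial time \cite[Proposition 1]{BEGT08}. Does any hardness remain once the directions are counted in the output, or supplied with the input? Finally, VE-$0/1$ can be solved by testing all $2^n$ binary vectors. Can this search be improved exponentially?

\medskip

We answer these questions as follows. Problem VE-$0/1$ is coNP-hard for polyhedra with $0/1$ slacks (Theorem \ref{t2}). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $N^{o(\log N/\log\log N)}$ for polyhedra with $0/1$ generators, even if $\cD(P)$ is part of the input (Theorem \ref{t3}). Both results follow from a description of the vertices and extreme directions of one family of polyhedra (Theorem \ref{t1}). Under the Strong Exponential Time Hypothesis (SETH), the base $2$ is optimal for general $0/1$-polyhedra, and for lists of a fixed length $k\ge2$ the exponent of $N$ is $k$, up to an absolute additive constant (Theorem \ref{t4} and Proposition \ref{p1}). Theorem \ref{t2} implies the hardness theorem of \cite{BEGT08}. Theorems \ref{t3} and \ref{t4} use assumptions stronger than P$\ne$NP.

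As in \cite{KBBEG08,BEGT08}, our reductions plant a few obvious vertices that prevent every inconsistent choice from being a vertex. Hardness proofs for generation that plant obvious solutions go back to \cite{LLR80}. A quasi-polynomial lower bound under ETH was recently obtained for hypergraph dualization by Kobayashi, Kurita and Wasa \cite{KKW26}; Theorem \ref{t3} is a bound of the same kind, but does not use theirs. The second part of Theorem \ref{t4} uses the standard device of splitting the variables into $k$ groups and listing the assignments of each, as in \cite{PW10}.

\section{The polyhedron of consistent selections}\label{s1}
A set of literals is \emph{consistent} if it contains no pair $v,\bar v$. A \emph{term} is a conjunction of literals, which we identify with the set of these literals. A \emph{gadget} is a disjunction of one or more non-empty terms, in which no variable occurs twice.

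Let $\Phi$ be a conjunction of gadgets in which \emph{no literal occurs twice}. Thus a variable occurs at most twice in $\Phi$, once with each sign. Suppose that the gadgets are partitioned into $k\ge3$ non-empty \emph{blocks}, so that
$$\Phi=\Phi_1\wedge\dots\wedge\Phi_k .$$
Let $V$ be the set of variables of $\Phi$, let $L=\{v,\bar v:v\in V\}$, and let $V_j$ be the set of variables of $\Phi_j$, for $j\in[k]=\{1,\dots,k\}$.

For each assignment to $V_j$ that falsifies $\Phi_j$, take the set of literals on $V_j$ that it makes false. Denote the family of these sets by $\cF_j$. This family is non-empty, and each of its members contains exactly one literal of each variable of $V_j$.

Our polyhedron has a coordinate $x_\ell$ for each $\ell\in L$, and a coordinate $y_{vj}$ for each $j\in[k]$ and $v\in V\setminus V_j$. Writing $x(F)=\sum_{\ell\in F}x_\ell$, we set
\[
P(\Phi)=\left\{(x,y)~\left|~
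\begin{array}{cll}
(A)& x_\ell\ge0 & \forall~\ell\in L\\[2mm]
(B)& y_{vj}\le x_v,\quad y_{vj}\le x_{\bar v} & \forall~j\in[k],~v\notin V_j\\[2mm]
(C)& \displaystyle x(F)+\sum_{v\notin V_j}y_{vj}\ge1 & \forall~j\in[k],~F\in\cF_j
\end{array}\right.\right\}.
\]
The polyhedron depends on the partition into blocks, and by (A) and (B) it contains no line.

One may think of $\min\{x_v,x_{\bar v}\}$ as the amount of inconsistency at the variable $v$. By (C), a block must be satisfied by $x$ or be excused by inconsistencies. Each block measures the inconsistencies outside itself with its own coordinates $y_{vj}$, and these coordinates are allowed to be negative.

A \emph{selection} of a conjunction of gadgets $\Psi$ is a consistent set of literals that is the union of one term from each gadget of $\Psi$. Let $\cS(\Psi)$ be the family of selections. Clearly $\Psi$ is satisfiable if and only if $\cS(\Psi)\ne\emptyset$. We show next that the selections of $\Phi$ give vertices of $P(\Phi)$, whereas the extreme directions involve only selections of single blocks.

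\section{Vertices and extreme directions of $P(\Phi)$}
Denote the unit vectors of the two kinds of coordinates by $e_\ell$ and $e_{vj}$. For $S\subseteq L$ and $v\in V$, let
$$
\chi(S)=\sum_{\ell\in S}e_\ell,\qquad p_v=e_v+e_{\bar v}+\sum_{j:\,v\notin V_j}e_{vj}.
$$
We identify a vector $x\in\RR^L$ with $(x,0)$.

\begin{theorem}\label{t1}
Let $\Phi=\Phi_1\wedge\dots\wedge\Phi_k$, $k\ge3$, be as in Section \ref{s1}. Then
\begin{equation}\label{e1}
\cV(P(\Phi))=\{p_v:~v\in V\}\cup\{\chi(S):~S\in\cS(\Phi)\},
\end{equation}
and the cone of directions of $P(\Phi)$ is generated by $\cD_1\cup\cD_2\cup\cD_3$, where
\begin{eqnarray*}
\cD_1&=&\{e_\ell:~\ell\in L\},\\
\cD_2&=&\{\chi(S)-e_{ui}:~i\in[k],~S\in\cS(\Phi_i),~u\notin V_i\},\\
\cD_3&=&\Big\{p_v-\sum_{i\in J}e_{u_ii}:~v\in V,~J\subseteq[k],~u_i\notin V_i\mbox{ for }i\in J\Big\}.
\end{eqnarray*}
In particular, $\cD(P(\Phi))\subseteq\cD_1\cup\cD_2\cup\cD_3$ up to scaling.
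\end{theorem}
\proof
The left-hand side of every inequality (C) equals $1$ at $p_v$. The contribution comes from $x(F)$ if $v\in V_j$, and from $y_{vj}$ otherwise. Furthermore, a selection of $\Phi_j$ or of $\Phi$ meets every $F\in\cF_j$, since otherwise the assignment defining $F$ would satisfy a term in each gadget of $\Phi_j$. These two facts show that the points on the right-hand side of \raf{e1} satisfy (C), and that the vectors of $\cD_1\cup\cD_2\cup\cD_3$ satisfy (C) with right-hand side $0$. All of them satisfy (A) and (B). Hence the former belong to $P(\Phi)$ and the latter are directions. We complete the proof in three claims.

\begin{claim}\label{cl1}
Every point on the right-hand side of \raf{e1} is a vertex.
\end{claim}
\proof
We show that the inequalities tight at the point, taken as equations, have no other solution.

At $p_v$, all inequalities (B) and (C) are tight, and so is (A) for $\ell\notin\{v,\bar v\}$. Since $k\ge3$, some block does not contain $v$, and its equations (B) give $x_v=x_{\bar v}$. So any solution is a multiple of $p_v$, and (C) fixes the multiple.

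Now let $S\in\cS(\Phi)$. At $\chi(S)$ we have the equations $x_\ell=0$ for $\ell\notin S$. Every variable $v$ has a literal $\ell\notin S$, and the tight inequalities $y_{vj}\le x_\ell$ give $y=0$. Consider $\ell\in S$, and let $G$ be the gadget and $\Phi_j$ the block in which $\ell$ occurs. As no literal occurs twice, the terms of $G$ not containing $\ell$ are disjoint from $S$. Make $\ell$ false, make one literal in each of these terms false, and for every remaining variable of $V_j$ make false a literal outside $S$. This assignment is well defined because no variable occurs twice in $G$. It falsifies $G$, and so gives a set $F\in\cF_j$ with $F\cap S=\{\ell\}$. The corresponding inequality (C) is tight and yields $x_\ell=1$.
\qed

\begin{claim}\label{cl2}
Let $x'\in\RR_+^L$ have consistent support, and suppose that $h_j=\min\{x'(F):F\in\cF_j\}$ is positive. Then there is a convex combination $z^j$ of vectors $\chi(S)$, with $S\in\cS(\Phi_j)$ contained in the support of $x'$, such that $h_jz^j\le x'$.
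\end{claim}
\proof
For a term $T$ of $\Phi_j$ let $w_T=\min\{x'_\ell:\ell\in T\}$. For a gadget $G$ of $\Phi_j$ let $w_G$ be the sum of $w_T$ over its terms. In each term of $G$ make false a literal attaining the minimum, and for every remaining variable of $V_j$ make false a literal on which $x'$ vanishes. This gives a set $F\in\cF_j$ with $x'(F)=w_G$. Hence $w_G\ge h_j$.

Choose one term from each gadget $G$ of $\Phi_j$ independently, taking $T$ with probability $w_T/w_G$. The union $S$ of the chosen terms lies in the support of $x'$, and is therefore a selection. A literal $\ell$ of a term $T$ of $G$ belongs to $S$ with probability $w_T/w_G\le x'_\ell/h_j$. So we may take for $z^j$ the expectation of $\chi(S)$.
\qed

\begin{claim}\label{cl3}
Every $(x,y)\in P(\Phi)$ is a convex combination of points on the right-hand side of \raf{e1}, plus a non-negative combination of vectors of $\cD_1\cup\cD_2\cup\cD_3$.
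\end{claim}
\proof
Define
$$
\mu_v=\min\{x_v,x_{\bar v}\},\qquad x'_v=x_v-\mu_v,\qquad x'_{\bar v}=x_{\bar v}-\mu_v,\qquad \sigma_{vj}=\mu_v-y_{vj}.
$$
These numbers are non-negative by (A) and (B), the support of $x'$ is consistent, and
\begin{equation}\label{e2}
(x,y)=\sum_{v\in V}\mu_vp_v+x'-\sum_{j=1}^k\sum_{v\notin V_j}\sigma_{vj}e_{vj}.
\end{equation}
Let $M=\sum_v\mu_v$, $\sigma_j=\sum_{v\notin V_j}\sigma_{vj}$ and $h_j=\min\{x'(F):F\in\cF_j\}$. By \raf{e2}, the inequalities (C) say that
\begin{equation}\label{e3}
M+h_j-\sigma_j\ge1\qquad\mbox{for all }j\in[k].
\end{equation}
Put
$$
\theta=\max\{0,1-M\},\quad \rho=\max\{0,M-1\},\quad \alpha_j=\min\{\sigma_j,\rho\},\quad \beta_j=\sigma_j-\alpha_j .
$$
Then $0\le\theta\le1$ and $M=1-\theta+\rho$. Moreover,
\begin{equation}\label{e4}
\theta+\beta_j\le h_j\qquad\mbox{for all }j\in[k].
\end{equation}
Indeed, if $\sigma_j\ge\rho$, this is \raf{e3}. Otherwise $\rho>0$, and $\theta=\beta_j=0$.

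Let $\hat p=\sum_v\mu_vp_v/M$ and $\hat e_j=\sum_{v\notin V_j}\sigma_{vj}e_{vj}/\sigma_j$, and take $z^j$ from Claim \ref{cl2}. Then \raf{e2} can be rewritten as
\begin{eqnarray*}
(x,y)&=&(1-\theta)\,\hat p+\theta\sum_{j}z^j+\Big(x'-\sum_{j}(\theta+\beta_j)z^j\Big)\\
&&+\sum_{j}\beta_j\,(z^j-\hat e_j)+\Big(\rho\,\hat p-\sum_{j}\alpha_j\hat e_j\Big).
\end{eqnarray*}
If $M$, $\sigma_j$ or $h_j$ is zero, then the corresponding vector $\hat p$, $\hat e_j$ or $z^j$ has coefficient zero wherever it appears, and is omitted.

The point $\hat p$ is a convex combination of the $p_v$. The point $\sum_jz^j$ is a convex combination of vectors $\chi(S_1\cup\dots\cup S_k)$ with $S_j\in\cS(\Phi_j)$. Each of these unions lies in the support of $x'$, so it is a selection of $\Phi$. Thus the first two summands form the required convex combination.

The vectors $z^j$ have disjoint supports, because no literal occurs in two blocks. So the third summand is non-negative by \raf{e4} and Claim \ref{cl2}, and lies in the cone generated by $\cD_1$. Each $z^j-\hat e_j$ is a convex combination of vectors of $\cD_2$. The last summand is zero if $\rho=0$. Otherwise it is $\rho$ times the expectation of the following random vector of $\cD_3$: choose $v$ with probability $\mu_v/M$, put each $j$ in $J$ with probability $\alpha_j/\rho$, and for $j\in J$ choose $u_j=u$ with probability $\sigma_{uj}/\sigma_j$.
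\qed

By Claim \ref{cl3}, $P(\Phi)$ is the sum of the convex hull of the listed points and the cone generated by $\cD_1\cup\cD_2\cup\cD_3$. Hence this is its cone of directions, and all its vertices are listed. Together with Claim \ref{cl1}, this proves the theorem.
\qed

In the next two sections we apply Theorem \ref{t1} to the same formula with two different partitions. Small blocks make all slacks $0$ or $1$, and large blocks reduce the number of extreme directions.

\section{Generating all vertices of a polyhedron with $0/1$ slacks is hard}

\begin{theorem}\label{t2}
Problem VE-$0/1$ is coNP-hard for polyhedra $\{z\ge0:Az=b\}$ in which the entries of $A$ and $b$ belong to $\{0,\pm1\}$, and all vertices and all extreme directions are $0/1$-vectors. Hence, unless P$=$NP, the vertices of such polyhedra cannot be generated in output polynomial time.
\end{theorem}
\proof
Let $\phi$ be a 3-CNF with $\nu\ge3$ non-empty clauses, none of which contains a variable twice.

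\begin{claim}\label{cl4}
One can construct in polynomial time a conjunction $\Phi$ of at least $\nu$ and at most $4\nu$ gadgets, in which no literal occurs twice, and which is satisfiable if and only if $\phi$ is. Each gadget is a clause with at most three literals, or has the form $a\vee(b\wedge c)$ for literals $a,b,c$.
\end{claim}
\proof
Start with $\phi$. As long as some literal $\ell$ occurs at least twice, replace two of its occurrences by new variables $u$ and $u'$, and add the gadget $\ell\vee(\bar u\wedge\bar{u'})$. A satisfying assignment of the old formula extends to the new one by giving $u$ and $u'$ the value of $\ell$. Conversely, the new gadget forces $\ell$ to be true whenever $u$ or $u'$ is true. Since the formula is monotone in each occurrence of a literal, a satisfying assignment of the new formula satisfies the old one.

Each step reduces the number of occurrences of $\ell$ by one, and each of the four new literals occurs once. So there are at most $3\nu$ steps.
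\qed

The slack of a direction in an inequality is computed with the constant term replaced by $0$.

\begin{claim}\label{cl5}
For any partition of $\Phi$ into $k\ge3$ blocks, all points and directions listed in Theorem \ref{t1} have slack $0$ or $1$ in (A) and (B). If every block is a single gadget, the same holds for (C).
\end{claim}
\proof
This is immediate for (A). The table gives the slack in an inequality $y_{wj}\le x_\lambda$ of (B), where $\lambda\in\{w,\bar w\}$, and in the inequality (C) of a set $F\in\cF_j$. A bracket is $1$ if the condition in it holds, and $0$ otherwise.
\[
\begin{array}{l|l|l}
 & \mbox{slack in (B)} & \mbox{slack in (C)}\\ \hline
p_v & 0 & 0\\
\chi(S),~~S\in\cS(\Phi) & [\lambda\in S] & |S\cap F|-1\\
e_\ell & [\lambda=\ell] & [\ell\in F]\\
\chi(S)-e_{ui},~~S\in\cS(\Phi_i) & [\lambda\in S]+[w=u,~j=i] & |S\cap F|-[j=i]\\
p_v-\sum_{i\in J}e_{u_ii} & [j\in J,~w=u_j] & 1-[j\in J]
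\end{array}
\]
In the fourth row, the two brackets for (B) cannot both be $1$, since $u\notin V_i$ while $S$ consists of literals on $V_i$. This proves the first statement.

Now let $\Phi_j$ be a single gadget $G$. If $G$ is a clause, then $F$ is the set of its literals. If $G=a\vee(b\wedge c)$, then $F$ is one of
$$\{a,b,c\},\qquad\{a,b,\bar c\},\qquad\{a,\bar b,c\}.$$
In all cases, $F$ contains at most one literal that does not occur in $G$. So $|S\cap F|\le1$ when $S$ is a selection of another block.

If $S$ is a selection of $\Phi_j$ or of $\Phi$, then the literals of $G$ that lie in $S$ form exactly one term. When this term is a single literal, it belongs to $F$, and $|S\cap F|\in\{1,2\}$. When it is $\{b,c\}$, consistency excludes $\bar b$ and $\bar c$ from $S$, and again $|S\cap F|\in\{1,2\}$. Thus every entry of the last column is $0$ or $1$.
\qed

Make every gadget a block. Then $|\cF_j|\le3$, and $P(\Phi)$ has a description of polynomial size. Map each point $(x,y)$ to the vector of all its slacks, namely
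$$
x_\ell,\qquad s^+_{vj}=x_v-y_{vj},\qquad s^-_{vj}=x_{\bar v}-y_{vj},\qquad s_{jF}=x(F)+\sum_{v\notin V_j}y_{vj}-1 .
$$
This affine map is injective. The image $P'$ of $P(\Phi)$ is the set of non-negative solutions of
\begin{eqnarray*}
x_v-s^+_{vj}-x_{\bar v}+s^-_{vj}&=&0\qquad(j\in[k],~v\notin V_j),\\
x(F)+\sum_{v\notin V_j}(x_v-s^+_{vj})-s_{jF}&=&1\qquad(j\in[k],~F\in\cF_j).
\end{eqnarray*}
All coefficients belong to $\{0,\pm1\}$. By Theorem \ref{t1} and Claim \ref{cl5}, all vertices and extreme directions of $P'$ are $0/1$-vectors.

Let $\cX$ consist of the images of the points $p_v$, $v\in V$. By \raf{e1}, we have $\cX=\cV(P')$ if and only if $\cS(\Phi)=\emptyset$, that is, if and only if $\phi$ is unsatisfiable.
\qed

\section{Under ETH, the problem stays hard when the extreme directions are given}

ETH states that, for some $\delta>0$, no deterministic algorithm decides the satisfiability of 3-CNFs on $\nu$ variables in time $O(2^{\delta\nu})$ \cite{IP01}. We use the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ01}. It says that for all $r$ and $\delta>0$ there is a constant $c$ such that an $r$-CNF on $\nu$ variables can be written, in time $2^{\delta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\delta\nu}$ $r$-CNFs on the same variables, each with at most $c\nu$ clauses. In particular, ETH excludes time $2^{o(\nu)}$ for 3-CNFs with $\nu$ \emph{clauses}.

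\begin{theorem}\label{t3}
Assume ETH, and consider the polyhedra $P=\{z:Az\le b\}$ in which the entries of $A$ and $b$ belong to $\{0,\pm1\}$, and all vertices and all extreme directions are $0/1$-vectors.
\begin{enumerate}
\item[(i)] Problem VE-$0/1$ cannot be solved for these polyhedra in time $N^{o(\log N/\log\log N)}$, even if the input, of total length $N$, contains the complete list $\cD(P)$.
\item[(ii)] The set $\cV(P)\cup\cD(P)$ cannot be generated for these polyhedra in time $N^{o(\log N/\log\log N)}$, where $N$ is the combined length of the input and the output.
\end{enumerate}
\end{theorem}
\proof
Let $\phi$ be a 3-CNF with $\nu$ clauses, where $\nu$ is large, and let $\Phi$ be given by Claim \ref{cl4}. Then $|V|\le12\nu$. Divide the gadgets as evenly as possible into
$$k=\left\lceil\sqrt{\nu/\log\nu}\,\right\rceil$$
blocks. Each block contains at most $q=3\lceil4\nu/k\rceil=O(\sqrt{\nu\log\nu})$ literals.

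Let $P$ be the polyhedron $P(\Phi)$ written in the coordinates $x_\ell$ and $s^+_{vj}=x_v-y_{vj}$. This is an invertible linear change of coordinates, after which (A), (B) and (C) still have coefficients in $\{0,\pm1\}$. The new coordinates are slacks of (A) and (B). So $P$ has $0/1$ generators, by Theorem \ref{t1} and Claim \ref{cl5}.

Both $\cF_j$ and $\cS(\Phi_j)$ have at most $2^q$ members. Hence there are at most $k2^q+2(k+1)|V|$ inequalities, and
$$
|\cD_1|=2|V|,\qquad|\cD_2|\le k|V|2^q,\qquad|\cD_3|\le|V|(|V|+1)^k.
$$
All these numbers are $2^{O(\sqrt{\nu\log\nu})}$, and the inequalities and the three sets can be written down within this time bound. Whether a given direction is extreme is decided by computing the rank of the inequalities in which it has slack $0$. Thus, by Theorem \ref{t1}, we obtain the complete list $\cD(P)$ in time $2^{O(\sqrt{\nu\log\nu})}$, whether or not $\phi$ is satisfiable.

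Let $\cX$ consist of the images of the points $p_v$. As before, $\cX=\cV(P)$ if and only if $\phi$ is unsatisfiable. The total length $N$ of the system, of $\cX$ and of $\cD(P)$ satisfies $\log N=O(\sqrt{\nu\log\nu})$, and therefore
$$\frac{(\log N)^2}{\log\log N}=O(\nu).$$
An algorithm contradicting (i) would thus decide the satisfiability of $\phi$ in time $2^{o(\nu)}$.

An algorithm contradicting (ii) would, for unsatisfiable $\phi$, halt in time $2^{o(\nu)}$ with output $\cX\cup\cD(P)$. For satisfiable $\phi$ it never halts with this output. Stopping it after $2^{\delta\nu}$ steps, for any fixed $\delta>0$, therefore decides all sufficiently large instances, contrary to ETH.
\qed

Part (ii) has a bounded form. The cone $\{(z,\tau):Az\le\tau b,~\tau\ge0\}$ has the extreme rays $(v,1)$, $v\in\cV(P)$, and $(d,0)$, $d\in\cD(P)$. Intersecting it with the hyperplane on which the coordinates sum to $1$ gives a polytope with one vertex for each of these $0/1$-vectors. So, under ETH, the same lower bound holds for generating the vertices of polytopes in which every vertex is the uniform probability distribution on its support.

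\section{Under SETH, exhaustive search is optimal}

SETH states that there is no $c<2$ such that, for every $r$, the satisfiability of $r$-CNFs on $\nu$ variables can be decided in deterministic time $O(c^\nu)$ \cite{IP01}. To get exact exponents from it we need a construction that wastes almost no coordinates. In this section we impose no condition on the extreme directions.

\begin{theorem}\label{t4}
Assume SETH, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] Problem VE-$0/1$ in $\RR^n$ cannot be solved in time $(2-\epsilon)^nN^{O(1)}$.
\item[(ii)] For every fixed $k\ge2$, the instances of VE-$0/1$ with $|\cX|=k$ cannot be solved in time $O(N^{k-\epsilon})$.
\end{enumerate}
\end{theorem}
\proof
Let $B=\{x\in\RR^d:Hx\le h\}$ be a non-empty $0/1$-polytope, and let $D_1,\dots,D_k$ be disjunctions of terms in the variables $x_1,\dots,x_d$. Here literals may be repeated in different terms, and the empty term, which is always true, is allowed. Let $K$ be a positive integer not smaller than the total number of terms. For a term $T$ define the linear function
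$$f_T(t,x)=\sum_{i:\,x_i\in T}(t-x_i)+\sum_{i:\,\bar x_i\in T}x_i .$$
For $z\in\{0,1\}^d$, the value $f_T(1,z)$ is the number of literals of $T$ that are false at $z$. Consider the polyhedron
\[
Q=\left\{(t,x,y)\in\RR\times\RR^d\times\RR^k~\left|~
\begin{array}{l}
t\ge0,\quad Hx\le th,\quad y\ge0\\[1mm]
y_j\ge t-Kf_T(t,x)\quad\forall~j\in[k],~T\in D_j\\[1mm]
y_1+\dots+y_k=1+(k-1)t
\end{array}\right.\right\}.
\]
Below, $e_1,\dots,e_k$ are the unit vectors of $\RR^k$, and $\one$ is their sum.

\begin{claim}\label{cl6}
The vertices of $Q$ are the $k$ points $(0,0,e_j)$, and the points $(1,z,\one)$, where $z$ is a vertex of $B$ that satisfies $D_1\wedge\dots\wedge D_k$.
\end{claim}
\proof
All these points belong to $Q$. Since $B$ is bounded, $H$ has rank $d$. So $(0,0,e_j)$ is determined by $t=0$, $Hx=th$, $y_i=0$ for $i\ne j$, and the equation of $Q$. At $(1,z,\one)$, the rows of $H$ that are tight at $z$ force $x=tz$. A term of $D_j$ satisfied by $z$ then forces $y_j=t$, and the equation gives $t=1$. Thus all listed points are vertices.

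Conversely, let $p=(t,x,y)$ be a vertex. It is enough to find a listed point at which all inequalities tight at $p$ are tight. If, for some $j$, no inequality containing $y_j$ is tight at $p$, then $(0,0,e_j)$ is such a point.

Otherwise, each $y_j$ equals $0$ or $t-Kf_T(t,x)$ for some $T\in D_j$. We have $x\in tB\subseteq[0,t]^d$, so $f_T(t,x)\ge0$, and therefore $y_j\le t$ for all $j$. The equation now gives
$$y_j=1+(k-1)t-\sum_{i\ne j}y_i\ge1\qquad\mbox{for all }j\in[k].$$
Hence $t\ge1$, and none of the inequalities $t\ge0$, $y_j\ge0$ is tight. Call a term tight if its inequality is tight at $p$. Every $D_j$ has a tight term, and every tight term $T$ satisfies $f_T(1,x/t)<1/K$. Consequently,
$$\sum_{T\mbox{ \scriptsize tight}}f_T(1,x/t)<1 .$$
Write $x/t$ as a convex combination of vertices of $B$, with positive coefficients. At one of these vertices $z$, the same sum is less than $1$, and hence is $0$. So $z$ satisfies all tight terms, and in particular every $D_j$. The inequalities of these terms are tight at $(1,z,\one)$. So are the rows of $Hx\le th$ tight at $p$, because $z$ lies in the smallest face of $B$ containing $x/t$. Thus $p=(1,z,\one)$.
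\qed

So $Q$ is a $0/1$-polyhedron, and the list $\cX=\{(0,0,e_j):j\in[k]\}$ is complete if and only if no vertex of $B$ satisfies all the $D_j$. Fix $r$, and let $\phi$ be an $r$-CNF on $\nu$ variables.

\medskip

To prove (i), choose $\delta>0$ with $2^\delta(2-\epsilon)<2$, and apply the sparsification lemma to $\phi$. Let $\psi$ be one of the resulting formulas. Divide its $O(\nu)$ clauses into $k=O(\nu/\log\nu)$ groups of at most $\lceil\log_2\nu\rceil$ clauses each. A group involves at most $r\lceil\log_2\nu\rceil$ variables, so the conjunction of the $j$th group can be written as a disjunction $D_j$ of $O(\nu^r)$ terms. Take $B=[0,1]^\nu$. Then $Q$ has a description of polynomial length, the number of its coordinates is
$$n=1+\nu+k=(1+o(1))\nu,$$
and $\cX=\cV(Q)$ if and only if $\psi$ is unsatisfiable. An algorithm contradicting (i) would decide the satisfiability of $\phi$ in time $2^{\delta\nu}(2-\epsilon)^{(1+o(1))\nu}\nu^{O(1)}$. This is $O(c^\nu)$ for a constant $c<2$ independent of $r$, contrary to SETH.

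\medskip

To prove (ii), divide the variables of $\phi$ into $k$ groups of size at most $\lceil\nu/k\rceil$. Take a coordinate $x_{Cj}$ for each clause $C$ and each $j\in[k]$, and let
$$B=\Big\{x\ge0:~\sum_{j=1}^kx_{Cj}=1\mbox{ for every clause }C\Big\}.$$
A vertex of $B$ allots each clause to one group. For every assignment $a$ to the $j$th group, put in $D_j$ the term
$$\{\bar x_{Cj}:~\mbox{$a$ makes no literal of $C$ true}\}.$$
A vertex of $B$ satisfies $D_j$ if and only if some assignment to the $j$th group satisfies all clauses allotted to that group. Hence some vertex satisfies all the $D_j$ if and only if $\phi$ is satisfiable. The instance $(Q,\cX)$ has $|\cX|=k$ and is constructed in time $2^{\nu/k}\nu^{O(1)}$, which also bounds its length. An algorithm contradicting (ii) would decide the satisfiability of $\phi$ in time $2^{(1-\epsilon/k)\nu}\nu^{O(1)}$, again contrary to SETH.
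\qed

Elementary algorithms show that the base in (i) is exact, and that the exponent in (ii) is exact up to an additive constant.

\begin{proposition}\label{p1}
Problem VE-$0/1$ in $\RR^n$ can be solved in time $2^nN^{O(1)}$. If the system has $m$ inequalities and $|\cX|=k\ge1$, it can also be solved in time $(4m)^kN^{O(1)}$, where the exponent of $N$ does not depend on $k$.
\end{proposition}
\proof
For the first bound, test each vector of $\{0,1\}^n\setminus\cX$ for being a vertex.

For the second, let $P=\{z:Az\le b\}$. We have $\cX=\cV(P)$ if and only if $P\subseteq\conv(\cX)+\{d:Ad\le0\}$. A point $z$ belongs to this sum if and only if the $m$ convex sets
$$\Big\{\lambda\in\RR_+^{\cX}:~\sum_{u\in\cX}\lambda_u=1,~~A_iz\le\sum_{u\in\cX}\lambda_uA_iu\Big\},\qquad i\in[m],$$
have a common point, where $A_i$ is the $i$th row of $A$. These sets lie in an affine space of dimension $k-1$. By Helly's theorem, they have a common point if and only if any $\min\{k,m\}$ of them do. So it is enough to check, for each set $I$ of $\min\{k,m\}$ rows, that $A_Iz\in R_I$ for all $z\in P$, where
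$$R_I=\conv\{A_Iu:~u\in\cX\}-\RR_+^I .$$
The polyhedron $R_I$ is full-dimensional and is generated by at most $2k$ points and directions. Each facet is spanned by a subset of them, so all facets are found by examining at most $4^k$ subsets. For each facet, one linear program decides whether $A_Iz$ satisfies its inequality for all $z\in P$. There are at most $m^k$ sets $I$.
\qed

We have not combined the restrictions of Theorems \ref{t2} and \ref{t3}: when the blocks are large, the slacks of the inequalities (C) can exceed $1$. We leave open whether $\cV(P)\cup\cD(P)$ can be generated in output polynomial time for polyhedra with $0/1$ slacks. Our constructions also do not cover $0/1$-polyhedra whose extreme directions are the unit vectors, such as the covering polyhedra of ideal matrices.

\end{document}
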